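# A Complete Recipe for Stationary Stochastic Differential Equations on Compact State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Liu, Nock and Yacoby (2025) give sufficient conditions for a stochastic differential equation (SDE) to stay in a compact polyhedron and preserve a prescribed density, together with a parameterization that meets those conditions. Their stationary models have diagonal noise, zero probability flux and a Lipschitz weighted score. We remove these restrictions. (1) We give necessary and sufficient conditions on every convex body, assuming only Lipschitz coefficients and a density of full support. (2) We prove an exact formula for the $L^2$ norm of the weighted score, and show that no higher moment need be finite. (3) On every compact polyhedron with interior, we give a closed-form parameterization that contains all smooth viable dynamics preserving a given Dirichlet-type density. It also approximates the sample paths of every SDE in (1), while remaining exactly stationary.

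## 1 Introduction and Related Work

Survey responses, proportions and pixel values lie in bounded sets. An SDE model of such data should stay in that set, and often it should preserve a given distribution. Lu et al. (2025) obtain both properties on polyhedra. Their stationary theorem takes a diagonal diffusion $g$ and a target density $p$, and prescribes the drift

$$h^i=\tfrac12\partial_i\big[(g^i)^2\big]+\tfrac12(g^i)^2\,\partial_i\log p. \tag{1}$$

It assumes that $g$ is positive in the interior and tangent to the boundary, and that $g^i$, $\partial_i g^i$ and $g^i\partial_i\log p$ are Lipschitz. Their weighted sums parameterization (WSP) produces such a $g$ by multiplying a neural network by a scalar weight that vanishes on the boundary.

**Limitation 1: The conditions are not necessary.** They exclude correlated noise, circulation and inward drift at the boundary (Section 2).

**Limitation 2: The parameterization is not complete.** Every WSP model is admissible, but many smooth admissible models are not WSP models.

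**Insight: Regularity follows from stationarity, and the weight should be a matrix.** A stationary density has enough regularity along the noise to make the probability flux integrable. The flux then has a skew-symmetric potential that vanishes at the boundary. In the smooth case, one matrix-valued weight absorbs the boundary conditions on both the noise and the potential.

**Shortcomings of existing characterizations.** Describing stationary drifts by a skew-symmetric matrix is the "complete recipe" of Ma, Chen and Fox (2015). Barp et al. (2021) extend it to smooth manifolds, and Duffield (2026) to time-dependent marginals. The closest low-regularity result we know is due to Da Costa and Pavliotis (2023, Propositions 3.7 and 3.10). Their decomposition assumes that $\operatorname{div}(p\,gg^\top)$ is locally integrable, and their potential requires a smooth positive density. None of these results treats viability in a convex body.

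On polyhedra, Chewi et al. (2020) and Chok and Petzinna (2025) provide particular reversible diffusions built from mirror maps and barriers. Guasoni and Mayerhofer (2026) study square-root SDEs on the simplex. Appendix A credits the techniques we borrow.

**Contributions.** **(1)** We characterize viable stationary Lipschitz SDEs on convex bodies (Theorem 2), which contains the stationary theorem of Lu et al. as a special case. **(2)** We replace their score hypothesis by an identity that always holds (Theorem 3), with an optimal exponent (Proposition 5). **(3)** We give a parameterization that is sound, complete for smooth dynamics with Dirichlet-type targets, and universal (Theorem 4).

**Notation.** We study the Itô SDE

$$dz_t=h(z_t)\,dt+g(z_t)\,dB_t, \tag{2}$$

where $z_t\in\mathbb R^D$ and $g$ is a $D\times m$ matrix with columns $g_k$. Put $a=gg^\top$ and $Lf=h\cdot\nabla f+\frac12\operatorname{tr}(a\nabla^2f)$. For a matrix field, $(\operatorname{div}M)^i=\sum_j\partial_jM^{ij}$. Matrix norms are Frobenius norms, and $L_h,L_g$ are Lipschitz constants. Lipschitz coefficients on $K$ are extended to Lipschitz functions on $\mathbb R^D$. "Smooth on $K$" means the restriction of a $C^\infty(\mathbb R^D)$ function.

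## 2 Challenges with Zero-Flux Drifts and Scalar Weights

**Definition 1.** The SDE (2) is *viable* in $K$ if every solution started in $K$ stays in $K$ for all time almost surely. It has *time-marginal* $p$ if $z_0\sim p$ implies $z_t\sim p$ for all $t$.

**Challenge 1: Circulation.** Formula (1) says that the flux $ph-\frac12\operatorname{div}(pa)$ is zero. Stationarity only requires it to be divergence-free. Thus (1) cannot describe variables that drive one another around a cycle.

**Challenge 2: Mean reversion.** On $[0,1]$, take $g=z(1-z)$ and $h=\frac12-z$. Then (1) holds with $p\propto g^{-2}e^{-1/g}$. However, $g(\log p)'=g'/g-2g'$ is unbounded, so the score hypothesis excludes this elementary model.

**Challenge 3: Motion along faces.** A scalar weight turns off all noise at the boundary, although only the normal component must vanish. Lu et al. avoid this on the cube by working coordinatewise, which does not extend to oblique facets.

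## 3 Constraints on Dynamics for SDEs on Convex Bodies

**Definition 2.** A *convex body* is a compact convex set $K$ with nonempty interior. A vector $n$ is an *inner normal* at $z\in\partial K$ if $n\cdot(z'-z)\ge0$ for all $z'\in K$. An *r-polyhedron* is a convex body

$$K=\{z:d_s(z)\ge0,\ s=1,\dots,S\},\qquad d_s(z)=n_s\cdot(z-u_s).$$

We take this description irredundant, so the sets $F_s=K\cap\{d_s=0\}$ are the distinct facets. The polyhedron is *simple* if each vertex lies on exactly $D$ facets.

**General SDEs.** We use the following known criterion.

**Theorem 1 (Milian, 1995).** **Suppose** that $K$ is an r-polyhedron and $h,g$ are Lipschitz. **Then** (2) is viable in $K$ **if and only if** $h\cdot n_s\ge0$ and $g^\top n_s=0$ on every $F_s$.

**Stationary SDEs.** Write $K_\eta=\{z\in K:\operatorname{dist}(z,\partial K)<\eta\}$.

**Theorem 2.** Let $K$ be a convex body. **Suppose** that:

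- **(i)** $h$ and $g$ are Lipschitz on $K$;
- **(ii)** $p$ is a probability density, and the measure $p\,dz$ has support $K$.

**Then** (2) is viable in $K$ with time-marginal $p$ **if and only if** both of the following hold:

- **(a)** There is a skew-symmetric matrix field $A\in L^1(K)$, with $\int_{K_\eta}\|A\|=o(\eta)$ as $\eta\to0$, such that
$$ph=\operatorname{div}\big(\tfrac12p\,gg^\top+A\big)\quad\text{in distributions on }\operatorname{int}K.$$
- **(b)** $g(z)^\top n=0$ for every $z\in\partial K$ and every inner normal $n$ at $z$.

The hypotheses of Lu et al. make the drift (1) Lipschitz. Their theorem therefore follows from the "if" direction, with $K$ polyhedral, $g$ diagonal and $A=0$. The example in Challenge 2 is also covered. No sign or curvature condition on the drift has to be checked.

The boundary condition on $A$ cannot be dropped. For $D\ge2$, uniform $p$ and $g=0$, a nonzero constant drift satisfies the equation in (a) with linear $A$, but it is not viable.

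The difficulty in the "only if" direction is that $p$ is merely integrable and $g$ may degenerate anywhere. A priori, the flux is only a distribution. The next theorem supplies the missing regularity.

**Theorem 3.** **Suppose** that $h,g$ are Lipschitz and that (2) has a compactly supported density $p$ as time-marginal. **Then** there are $r_k\in L^2(p)$ with $\operatorname{div}(pg_k)=pr_k$ in distributions on $\mathbb R^D$, and

$$\sum_k\int r_k^2\,p=\int\Big(-2\operatorname{div}h+\sum_k\operatorname{tr}\big[(\nabla g_k)^2\big]\Big)p\ \le\ D\,(2L_h+L_g^2). \tag{3}$$

Where $p$ is smooth and positive, $r_k=g_k\cdot\nabla\log p+\operatorname{div}g_k$. So the weighted score that Lu et al. assume to be Lipschitz is always square integrable. Theorems 2 and 3 are proved in Appendices B and C.

## 4 Parameterization of All Smooth Dynamics on r-Polyhedra

**The matrix weight.** On $\operatorname{int}K$, define

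$$W(z)=\Big(\sum_{s=1}^S\frac{n_sn_s^\top}{d_s(z)}\Big)^{-1}.$$

This is the inverse Hessian of $\sum_sd_s\log d_s$, the potential of Guillemin (1994) up to a constant factor. It extends to a Lipschitz function on $K$ (Lemma 6).

**General SDEs.** Let $\Pi_K$ be the Euclidean projection onto $K$. For an unconstrained vector field $\tilde h$, an unconstrained matrix field $G$ and a constant $\beta>0$, set

$$h(z)=\beta\big(\Pi_K(\tilde h(z))-z\big),\qquad g=WG. \tag{4}$$

**Stationary SDEs.** Call a probability density on $K$ *Dirichlet-type* if

$$p\propto e^{-U}\prod_sd_s^{\kappa_s},$$

where $U$ is smooth on $K$ and the $\kappa_s$ are any real exponents that make the product integrable. For unconstrained matrix fields $G$ and $R$, set

$$g=WG,\qquad h=\frac1p\operatorname{div}\Big(p\,W\big(\tfrac12GG^\top+R-R^\top\big)W\Big). \tag{5}$$

**Theorem 4.** Let $K$ be an r-polyhedron.

- **(a) General dynamics.** **Suppose** that $\tilde h,G$ are Lipschitz. **Then** (4) is Lipschitz and viable. Every viable SDE with coefficients smooth on $K$ has the form (4) with smooth $\tilde h,G$.
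- **(b) Soundness.** **Suppose** that $p$ is Dirichlet-type and $G,R$ are smooth on $K$. **Then** solutions of (5) started in $\operatorname{int}K$ stay there, and the SDE has time-marginal $p$. If $K$ is simple, the coefficients are smooth on $K$ and the SDE is viable in $K$.
- **(c) Completeness.** **Suppose** that $h,g$ are smooth on $K$ and that (2) is viable with a Dirichlet-type time-marginal $p$. **Then** (5) holds for some $G,R$ smooth on $K$.
- **(d) Universality.** **Suppose** that $h,g,p$ satisfy (i), (ii), (a) and (b) of Theorem 2, and let $T,\eta>0$. **Then** some model (5), with all $\kappa_s=0$ and polynomial $U,G,R$, has a marginal $p'$ and a stationary solution $z'$ such that
$$\|p-p'\|_{L^1}<\eta,\qquad \mathbb E\sup_{t\le T}|z_t-z'_t|^2<\eta,$$
under a coupling with the stationary solution $z$ of (2). Here $G$ has $m+D$ columns.

On a simple polyhedron, (b) and (c) say that (5) produces exactly the smooth viable SDEs with time-marginal $p$. In (d), polynomials may be replaced by any class of smooth networks that approximates smooth functions in $C^1(K)$. The proof is in Appendix D.

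## 5 Examples and Sharpness

**The cube and the simplex.** On $[0,1]^D$, the weight is $W=\operatorname{diag}(z^i(1-z^i))$. On $\{z^i\ge0,\ 1-\sum_iz^i\ge0\}$, it is $W=\operatorname{diag}(z)-zz^\top$. Both polyhedra are simple. Hence (5) lists all smooth viable SDEs that preserve a given product of Beta laws, a given Dirichlet law, or a smooth positive reweighting of either.

**Square integrability of the score is optimal.** The following is proved in Appendix E.

**Proposition 5.** For every $q>2$, there is a Lipschitz SDE with $m=1$, viable in a rectangle, that has a time-marginal density $p$ with $r_1\notin L^q(p)$.

## 6 Discussion and Future Work

**Scope.** Theorem 2 needs no smoothness beyond Lipschitz coefficients. Exact representation by smooth unconstrained parameters is proved only for smooth coefficients and Dirichlet-type targets. Other models, such as the one in Challenge 2, are reached by approximation. On a non-simple polyhedron, we do not claim that every drift (5) extends continuously to the boundary.

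**Computation.** We report no experiments. Whether the larger model class improves forecasts, and how to discretize (5) while keeping its marginal, are left for future work.

# Appendix

## A Summary of Related Work

| Ingredient | Closest earlier work | What is added here |
|---|---|---|
| Skew-symmetric potential | Ma et al.; Da Costa and Pavliotis | Viability, with no regularity assumed of $p$ |
| Identity (3) | Bedrossian et al., Proposition 1.4; Baxendale | Lipschitz coefficients, with no uniqueness or entropy hypothesis |
| Weight $W$ | Guillemin; mirror Langevin diffusions | Completeness and universality of (5) |
| Lemma 8 | Bruveris et al. for manifolds with corners; Euler contraction as in Castro-Jiménez et al. and Bath | Smooth weighted forms on arbitrary r-polyhedra |

The smoothing in Appendix C follows the commutator method of DiPerna and Lions and of Le Bris and Lions. Formula (6) is an unaveraged Bogovskiĭ operator (see Costabel and McIntosh). The drift in (4) is a safety filter of the kind used by Ames et al. The logarithmic argument in Appendix D.3 is McKean's, and Lu et al. use it too.

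We also use a consequence of Echeverría's theorem (Ethier and Kurtz, Theorem 4.9.17) and local uniqueness.

**Invariance criterion.** Let $h,g$ be locally Lipschitz on an open set $O$, and suppose that solutions started in $O$ exist and remain in $O$ for all time. A probability measure $\mu$ on $O$ is invariant if and only if $\int Lf\,d\mu=0$ for all $f\in C_c^\infty(O)$.

## B Proof of Theorem 2

Write $\delta_K(z)=\operatorname{dist}(z,\mathbb R^D\setminus K)$. This function is concave on $K$.

### B.1 Proof that (a) and (b) are sufficient

Let $z\in\operatorname{int}K$ have nearest boundary point $\bar z$. The ball of radius $\delta_K(z)$ about $z$ lies in $K$, so $z-\bar z$ is an inner normal at $\bar z$. Almost everywhere, $\nabla\delta_K=(z-\bar z)/\delta_K$. Hence (b) gives $|g^\top\nabla\delta_K|\le L_g\delta_K$.

Fix $f\in C_c^\infty(\mathbb R^D)$ and put $\chi=\min\{1,(\delta_K/\eta-1)_+\}$. The field $\chi\nabla f$ is Lipschitz with compact support in $\operatorname{int}K$. By mollification, it is an admissible test field in (a). Since $A$ is skew-symmetric,

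$$\int\chi\,(Lf)\,p=-\int\nabla f^\top\big(\tfrac12pa+A\big)\nabla\chi.$$

Now $\nabla\chi$ vanishes almost everywhere outside $K_{2\eta}$, with $|\nabla\chi|\le1/\eta$ and $|g^\top\nabla\chi|\le2L_g$. The right side is therefore bounded in absolute value by

$$C\int_{K_{2\eta}}p+\frac C\eta\int_{K_{2\eta}}\|A\|\longrightarrow0.$$

Thus $\int(Lf)p=0$. The invariance criterion with $O=\mathbb R^D$ shows that $p$ is a time-marginal.

For fixed $t$, the function $z_0\mapsto\mathbb E_{z_0}\operatorname{dist}(z_t,K)$ is continuous and nonnegative, and its integral against $p$ is zero. By (ii), it vanishes on $K$. Taking rational $t$ and using path continuity gives viability.

### B.2 Proof that (a) and (b) are necessary

**Condition (b).** Start at $z_0\in\partial K$ with inner normal $n$. As $t\to0$, the nonnegative variables $n\cdot(z_t-z_0)/\sqrt t$ converge in law to a centered Gaussian of variance $|g(z_0)^\top n|^2$. This variance must be zero.

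**The flux is integrable.** Theorem 3, whose proof does not use Theorem 2, gives $\operatorname{div}(pg_k)=pr_k$. The product rule with a Lipschitz factor, justified by mollifying that factor, yields

$$\operatorname{div}(pa)=p\sum_k\big((\nabla g_k)g_k+r_kg_k\big)\quad\text{on }\mathbb R^D.$$

So $J=ph-\frac12\operatorname{div}(pa)$ is integrable and vanishes outside $K$. Stationarity gives $\operatorname{div}J=0$ on $\mathbb R^D$.

**Construction of the potential.** Translate so that $K$ contains the ball of radius $\varrho>0$ about $0$. Define

$$A^{ij}(x)=\int_1^\infty t^{D-2}\big(x^iJ^j(tx)-x^jJ^i(tx)\big)\,dt. \tag{6}$$

This field is skew-symmetric and vanishes outside $K$. The substitution $y=tx$ gives

$$\int\|A\|\le2\int_1^\infty t^{-3}\,dt\int|y||J(y)|\,dy<\infty.$$

Let $\phi$ be a test vector field. Testing $\operatorname{div}J=0$ against $y\mapsto y\cdot\phi(y/t)$ gives

$$\sum_{i,j}\int y^i(\partial_j\phi^i)(y/t)\,J^j(y)\,dy=-t\int\phi(y/t)\cdot J(y)\,dy.$$

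Consequently,

$$\begin{aligned}
-\sum_{i,j}\int A^{ij}\partial_j\phi^i
&=\int_1^\infty\!\!\int\big(t^{-2}\phi(y/t)+t^{-3}(\nabla\phi)(y/t)\,y\big)\cdot J(y)\,dy\,dt\\
&=-\int_1^\infty\frac{d}{dt}\Big(\frac1t\int\phi(y/t)\cdot J(y)\,dy\Big)dt=\int\phi\cdot J.
\end{aligned}$$

Hence $\operatorname{div}A=J$, and the equation in (a) holds on all of $\mathbb R^D$.

**The boundary condition.** Let $\eta\le\varrho/2$, $x\in K_\eta$, $t\ge1$ and $tx\in K$. Concavity gives

$$\eta>\delta_K(x)\ge(1-1/t)\varrho+\delta_K(tx)/t.$$

So $t\le1+2\eta/\varrho\le2$ and $tx\in K_{2\eta}$. Substituting $y=tx$ again,

$$\int_{K_\eta}\|A\|\le\frac{4\eta}{\varrho}\int_{K_{2\eta}}|y||J(y)|\,dy=o(\eta).\qquad\blacksquare$$

## C Proof of Theorem 3

We first prove an exact identity after Gaussian smoothing, and then remove the smoothing.

### C.1 The smoothed identity

Let $Y\sim p$, and let $\xi$ be an independent standard Gaussian vector with density $\gamma$. Write $\gamma_\varepsilon$ for the density of $\varepsilon\xi$, and put

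$$X=Y+\varepsilon\xi,\qquad u=p*\gamma_\varepsilon,\qquad\ell=\nabla\log u,\qquad\Xi=-\xi/\varepsilon.$$

Then $\ell(X)=\mathbb E[\Xi\mid X]$. Because $Y$ is bounded, $\ell$ has linear growth and $\nabla\ell$ is bounded for fixed $\varepsilon$. All expectations below are therefore finite. Functions written without arguments are evaluated at $X$, or at $(X,Y)$.

Stationarity, applied to the smooth function $y\mapsto\mathbb E\log u(y+\varepsilon\xi)$, gives

$$2\,\mathbb E[h(Y)\cdot\ell]=-\sum_k\mathbb E\big[g_k(Y)^\top(\nabla\ell)\,g_k(Y)\big]. \tag{7}$$

Let $V(x,y)$ and $V'(x,y)$ be Lipschitz vector fields, with derivatives taken in $x$. Gaussian integration by parts, applied to the field $(V'\cdot\ell)V$, gives

$$-\mathbb E\big[V^\top(\nabla\ell)V'\big]=\mathbb E\big[(V\cdot\Xi+\operatorname{div}V)(V'\cdot\ell)+((\nabla V')V)\cdot\ell\big]. \tag{8}$$

Fix one column, and call it $g$ for the moment. Define

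$$\delta=g(Y)-g(X),\qquad\theta=\operatorname{div}g,\qquad\rho=g\cdot\ell,\qquad c=\mathbb E[\delta\cdot\Xi\mid X],$$

and put $r^\varepsilon=\mathbb E[g(Y)\cdot\Xi\mid X]=\rho+c$. Since $\nabla_x\delta=-\nabla g$, three applications of (8) give

$$\begin{aligned}
-\mathbb E[g^\top(\nabla\ell)g]&=\mathbb E\big[(\rho+\theta)\rho+((\nabla g)g)\cdot\ell\big],\\
-\mathbb E[\delta^\top(\nabla\ell)g]&=\mathbb E\big[(c-\theta)\rho+((\nabla g)\delta)\cdot\ell\big],\\
-\mathbb E[\delta^\top(\nabla\ell)\delta]&=\mathbb E\big[(\delta\cdot\Xi-\theta)(\delta\cdot\ell)-((\nabla g)\delta)\cdot\ell\big].
\end{aligned}$$

We also have

$$\operatorname{div}\big((\nabla g)g-\theta g\big)=\operatorname{tr}[(\nabla g)^2]-\theta^2.$$

For smooth $g$ this holds because the second derivatives cancel. It passes to Lipschitz $g$, in distributions, by mollification. Integrating it against $u$ gives

$$\mathbb E\big[((\nabla g)g)\cdot\ell-\theta\rho\big]=\mathbb E\big[\theta^2-\operatorname{tr}[(\nabla g)^2]\big].$$

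Add the three identities with weights $1,2,1$, and use $\rho^2+2c\rho=(r^\varepsilon)^2-c^2$. With $e=(\nabla g)\delta+(\delta\cdot\Xi-\theta)\delta$, we get

$$-\mathbb E\big[g(Y)^\top(\nabla\ell)g(Y)\big]=\mathbb E\big[(r^\varepsilon)^2-c^2+\theta^2-\operatorname{tr}[(\nabla g)^2]+e\cdot\ell\big].$$

Restore the index $k$. Since $\mathbb E[h(X)\cdot\ell]=-\mathbb E\operatorname{div}h$, equation (7) becomes

$$\begin{aligned}
\sum_k\mathbb E(r_k^\varepsilon)^2={}&\mathbb E\Big[-2\operatorname{div}h+\sum_k\operatorname{tr}[(\nabla g_k)^2]\Big]+\sum_k\mathbb E[c_k^2-\theta_k^2]\\
&+\mathbb E\Big[\Big(2h(Y)-2h(X)-\sum_ke_k\Big)\cdot\ell\Big].
\end{aligned}\tag{9}$$

### C.2 Proof that the error terms vanish

The pair $(X,\xi)$ has density $p(x-\varepsilon\zeta)\gamma(\zeta)$. If $|F_\varepsilon(x,\zeta)|\le C(1+|\zeta|^2)$, then

$$\mathbb E\Big|\mathbb E[F_\varepsilon(X,\xi)\mid X]-\int F_\varepsilon(X,\zeta)\gamma(\zeta)\,d\zeta\Big|\le C\int(1+|\zeta|^2)\,\|p(\cdot-\varepsilon\zeta)-u\|_{L^1}\,\gamma(\zeta)\,d\zeta.$$

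The right side tends to zero by continuity of translations in $L^1$. The difference on the left is bounded in $L^4$, so it also tends to zero in $L^2$. We apply this twice.

- For $F_\varepsilon=-\zeta$, it gives $\varepsilon\ell(X)\to0$ in $L^2$.
- For $F_\varepsilon=-\varepsilon^{-1}(g_k(x-\varepsilon\zeta)-g_k(x))\cdot\zeta$, the Gaussian average is $\gamma_\varepsilon*\theta_k$. This converges boundedly and almost everywhere to $\theta_k$, and $u\to p$ in $L^1$. Hence $c_k-\theta_k(X)\to0$ in $L^2$.

Moreover, $|h(Y)-h(X)|+|e_k|\le C\varepsilon(1+|\xi|^3)$. The last two terms of (9) therefore vanish as $\varepsilon\to0$. The first converges to the middle expression in (3).

### C.3 Identification of the score

For $f\in C_c^\infty$, we have $\mathbb E[g_k(Y)\cdot\nabla f(X)]=-\mathbb E[f(X)r_k^\varepsilon]$. Letting $\varepsilon\to0$,

$$\Big|\int(g_k\cdot\nabla f)\,p\Big|\le\|f\|_{L^2(p)}\liminf_{\varepsilon\to0}\|r_k^\varepsilon\|_2.$$

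The Riesz representation theorem gives $r_k\in L^2(p)$ with $\operatorname{div}(pg_k)=pr_k$ and $\|r_k\|_{L^2(p)}\le\liminf\|r_k^\varepsilon\|_2$. Convolving this equation with $\gamma_\varepsilon$ shows that $r_k^\varepsilon=\mathbb E[r_k(Y)\mid X]$. Hence $\|r_k^\varepsilon\|_2\le\|r_k\|_{L^2(p)}$, so the norms converge. This proves the identity in (3).

The inequality follows from $|\operatorname{div}h|\le DL_h$ and $\sum_k\operatorname{tr}[(\nabla g_k)^2]\le\sum_j\|\partial_jg\|^2\le DL_g^2$. $\blacksquare$

## D Proof of Theorem 4

### D.1 Three lemmas on polyhedra

**Lemma 6.** The fields $y_s=Wn_s/d_s$ are bounded on $\operatorname{int}K$, and

$$W=\sum_sd_s\,y_sy_s^\top,\qquad\partial_jW=\sum_sn_s^j\,y_sy_s^\top. \tag{10}$$

In particular, $W$ is Lipschitz and $Wn_s=0$ on $F_s$. If $K$ is simple, then $y_s$ and $W$ are smooth on $K$.

*Proof.* The identities follow from $W=WW^{-1}W$ and from differentiating the inverse.

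For $b\in\mathbb R^S$, the vector $\sum_sb_sy_s$ minimizes $x\mapsto\sum_s(n_s\cdot x-b_s)^2/d_s$. Let $I$ range over the sets of $D$ indices for which the matrix $N_I$ with rows $n_s^\top$, $s\in I$, is invertible. Cramer's rule and the Cauchy–Binet formula give the classical representation (Ben-Tal and Teboulle, 1990)

$$\sum_sb_sy_s=\frac{\sum_I\pi_I\,N_I^{-1}b_I}{\sum_I\pi_I},\qquad\pi_I=(\det N_I)^2\prod_{s\notin I}d_s.$$

This is a convex combination of vectors that do not depend on $z$, so it is bounded.

If $K$ is simple, the constraints active at any point of $K$ are among the $D$ constraints active at some vertex. The corresponding $\pi_I$ is positive at that point, so the denominator never vanishes on $K$. $\square$

**Lemma 7.** On $K$, we have $\operatorname{dist}(z,F_s)\le Cd_s(z)$. If $f$ is smooth on $K$ and vanishes on distinct facets $F_{s_1},\dots,F_{s_j}$, then $f/(d_{s_1}\cdots d_{s_j})$ is smooth on $K$. The same holds locally.

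*Proof.* Write $z$ as a convex combination of vertices. The total weight of the vertices outside $F_s$ is at most $Cd_s(z)$. Moving that weight to a point of $F_s$ proves the distance bound.

Suppose $f$ vanishes on $F_s$. Extend it smoothly to $\mathbb R^D$, and let $P$ be the orthogonal projection onto $\{d_s=0\}$. Taylor's formula shows that $(f-f\circ P)/d_s$ is smooth. All derivatives of $f\circ P$ vanish on $F_s$, because $F_s$ is the closure of an open subset of that hyperplane. By the distance bound, they are $O(d_s^N)$ on $K$ for every $N$.

Hence $(f\circ P)/d_s$ has bounded derivatives of all orders on the convex set $\operatorname{int}K$. It is smooth on $K$ by Whitney's extension theorem.

If $f$ also vanishes on $F_t$, then $f/d_s$ vanishes on the dense subset $F_t\setminus F_s$ of $F_t$, so we may iterate. Multiplying by a cutoff gives the local statement. $\square$

**Lemma 8.** Let $p$ be Dirichlet-type. Let $b$ be a smooth vector field on $K$ with $b\cdot n_s=0$ on each $F_s$ and $\operatorname{div}(pb)=0$ in $\operatorname{int}K$. Then $pb=\operatorname{div}(pQ)$ for a skew-symmetric $Q$ that is smooth on $K$ and satisfies $Qn_s=0$ on each $F_s$.

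*Proof.* **A complex of weighted forms.** For relatively open $O\subset K$, let $\mathcal A^k(O)$ consist of the forms $p\omega$ on $O\cap\operatorname{int}K$, where $\omega$ is a smooth $k$-form on $O$ whose pullback to every facet is zero. Viewing $n_s$ as a 1-form, this condition says that $n_s\wedge\omega=0$ on $F_s$. We have

$$\mathrm d(p\omega)=p\Big(\mathrm d\omega-\mathrm dU\wedge\omega+\sum_s\kappa_s\frac{n_s\wedge\omega}{d_s}\Big).$$

Each quotient is smooth by Lemma 7. Its wedge with $n_s$ is identically zero. For $t\ne s$, its wedge with $n_t$ vanishes on $F_t\setminus F_s$, and hence on $F_t$. Thus $\mathcal A^\bullet$ is a complex of sheaves on $K$. These sheaves are fine, since they are closed under multiplication by smooth functions.

**Local exactness.** At an interior point, the Poincaré lemma gives exactness in positive degrees, with kernel $\mathbb R$ in degree zero.

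Now place a boundary point at the origin. Let $I$ be its set of active constraints, and let $c$ be the rank of $\{n_s:s\in I\}$. Near the origin, $p$ is a smooth positive multiple of $p_0=\prod_{s\in I}d_s^{\kappa_s}$. This function depends on $c$ linear variables and is homogeneous of degree $\kappa=\sum_{s\in I}\kappa_s$. Integrability of $p$ therefore forces

$$\kappa+c>0.$$

Choose linear coordinates whose first $c$ members are independent functions $d_s$ with $s\in I$. Let $\alpha=p_0\omega$ be a closed section on the intersection of $K$ with a small ball.

The coefficient of $\mathrm dx^J$ in $\omega$ vanishes on the facet $\{x^i=0\}$ whenever $i\le c$ and $i\notin J$. By Lemma 7, it is divisible by the product of these coordinates. For the dilation $m_t(x)=tx$, it follows that

$$m_t^*\alpha=t^{\kappa+c}p_0\,\omega_t,$$

where $\omega_t$ is jointly smooth in $x$ and $t\in[0,1]$. In particular, $m_t^*\alpha\to0$ as $t\to0$.

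Let $\iota_x$ denote contraction with the radial field. Cartan's formula gives

$$\alpha=\int_0^1\frac{d}{dt}m_t^*\alpha\,dt=\mathrm d\Big(p_0\int_0^1t^{\kappa+c-1}\,\iota_x\omega_t\,dt\Big).$$

The last integral is smooth because $\kappa+c>0$. Its pullback to each active facet vanishes, since the dilations map that facet into itself and the radial field is tangent to it. So $\alpha$ is exact in $\mathcal A^\bullet$. In degree zero, the same formula gives $\alpha=0$.

**Global exactness.** We have shown that $\mathcal A^\bullet$ is a fine resolution of the constant sheaf $\mathbb R$ on $\operatorname{int}K$, extended by zero to $K$. Global sections of a fine resolution compute sheaf cohomology. For this sheaf, that is the compactly supported cohomology $H_c^k(\operatorname{int}K;\mathbb R)$ (Bredon, Chapter II). It vanishes for $k=D-1$, since $\operatorname{int}K$ is homeomorphic to $\mathbb R^D$.

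The hypotheses say that $p\,\iota_b\mathrm{vol}$ is a closed element of $\mathcal A^{D-1}(K)$. If $D=1$, it is zero, and we take $Q=0$. Otherwise it equals $\mathrm d(p\omega)$ with $p\omega\in\mathcal A^{D-2}(K)$. Use the volume form to identify $\omega$ with a skew-symmetric matrix $Q$. With the appropriate sign, the equation becomes $pb=\operatorname{div}(pQ)$, and $n_s\wedge\omega=0$ becomes $Qn_s=0$. $\square$

### D.2 Proof of (a)

The coefficients (4) are Lipschitz by Lemma 6. On $F_s$ they satisfy $g^\top n_s=0$ and $h\cdot n_s=\beta\,d_s(\Pi_K\tilde h)\ge0$. Theorem 1 gives viability.

Conversely, let $h,g$ be smooth and viable. By Theorem 1 and Lemma 7,

$$G=W^{-1}g=\sum_sn_s\frac{n_s^\top g}{d_s} \tag{11}$$

is smooth on $K$. The distance bound in Lemma 7 also gives $h\cdot n_s\ge-\beta d_s$ on $K$ for all $s$, once $\beta$ is large. Then $\tilde h(z)=z+h(z)/\beta$ lies in $K$, and (4) holds.

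### D.3 Proof of (b)

Put $M=\frac12GG^\top+R-R^\top$. Expanding (5) with (10) gives $h=Wv$, where

$$v=\sum_s(y_s^\top My_s)\,n_s+\sum_j(\partial_jM)We_j+M\Big(\operatorname{div}W-W\nabla U+\sum_s\kappa_sy_s\Big)$$

and $e_j$ is the $j$th basis vector. By Lemma 6, $v$ is bounded. The coefficients are smooth in $\operatorname{int}K$, so there is a unique solution up to the exit time. Before that time,

$$d\log d_s(z_t)=\big(y_s\cdot v-\tfrac12|G^\top y_s|^2\big)\,dt+y_s^\top G\,dB_t.$$

Both coefficients are bounded, so $\log d_s(z_t)$ cannot diverge in finite time. The solution therefore stays in $\operatorname{int}K$.

For $f\in C_c^\infty(\operatorname{int}K)$, we have $pLf=\operatorname{div}(pWM^\top W\nabla f)$, which integrates to zero. The invariance criterion shows that $p$ is a time-marginal.

If $K$ is simple, then $v$ and $W$ are smooth on $K$. Both $h\cdot n_s$ and $g^\top n_s$ vanish on $F_s$, so Theorem 1 gives viability.

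### D.4 Proof of (c)

Define $G$ by (11). Since $an_s/d_s$ is smooth on $K$, so is

$$b=h-\frac1{2p}\operatorname{div}(pa).$$

Stationarity gives $\operatorname{div}(pb)=0$ in $\operatorname{int}K$. We check that $b\cdot n_s=0$ on $F_s$. By continuity, it suffices to work near a relative interior point of $F_s$, where $p$ is $d_s^{\kappa_s}$ times a smooth positive function.

- If $\kappa_s\ne0$, multiply $\operatorname{div}(pb)=0$ by $d_s/p$ and let $d_s\to0$. This gives $\kappa_s\,b\cdot n_s=0$.
- If $\kappa_s=0$, let $f\in C_c^\infty(\mathbb R^D)$ be supported near that point. In the interior, $pLf=\operatorname{div}(fpb+\frac12pa\nabla f)$. Since $\int pLf=0$ and $an_s=0$ on $F_s$, the divergence theorem gives $\int_{F_s}fp\,b\cdot n_s=0$. As $f$ is arbitrary, $b\cdot n_s=0$.

Take $Q$ from Lemma 8. The function $n_s^\top Qn_t$ is identically zero when $s=t$, and it vanishes on $F_s\cup F_t$ otherwise. By Lemma 7,

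$$R=\tfrac12W^{-1}QW^{-1}=\tfrac12\sum_{s\ne t}\frac{n_s^\top Qn_t}{d_sd_t}\,n_sn_t^\top$$

is smooth on $K$. Finally, $W(R-R^\top)W=Q$, which gives (5).

### D.5 Proof of (d)

**A smooth model.** Assume $0\in\operatorname{int}K$ and take $A$ from (6). Let $\xi$ have a smooth density with compact support in $\operatorname{int}K$. Let $k_\varepsilon$ be the density of $\varepsilon\xi$, and put $\lambda=1-\varepsilon$. For $F\in L^1(K)$, define

$$[F](x)=\int_KF(y)\,k_\varepsilon(x-\lambda y)\,dy.$$

This is smooth with compact support in $\operatorname{int}K$. The equation in Theorem 2(a) holds on $\mathbb R^D$ by Appendix B.2, so

$$\lambda[ph]=\lambda^2\operatorname{div}\big(\tfrac12[pa]+[A]\big).$$

On $K$, set $u=[p]+\varepsilon$ and $p'=u/Z$, where $Z=1+\varepsilon\operatorname{vol}K$. Then $p'\to p$ in $L^1$. Define

$$\bar g=\frac{\lambda[pg]}u,\qquad a'=\frac{\lambda^2[pa]+\varepsilon W^2}u,\qquad h'=\frac{\lambda[ph]+\frac\varepsilon2\operatorname{div}(W^2)}u.$$

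These satisfy $uh'=\operatorname{div}(\frac12ua'+\lambda^2[A])$.

By Cauchy–Schwarz, $\Sigma=a'-\bar g\bar g^\top\succeq\varepsilon W^2/u$. Near $\partial K$, we have $\Sigma=W^2$. Therefore

$$U=-\log u,\qquad G=\Big(W^{-1}\bar g,\ \big(W^{-1}\Sigma W^{-1}\big)^{1/2}\Big),\qquad R=\frac{\lambda^2}{2u}W^{-1}[A]W^{-1}$$

are smooth on $K$. In (5) they produce the marginal $p'$, the drift $h'$, and a diffusion $g'$ with first block $\bar g$ and $g'g'^\top=a'$.

**Error in the coefficients.** Let $Y\sim p$ be independent of $\xi$. Define $(X,\hat h,\hat g)$ by an independent coin flip:

- With probability $1/Z$, take $X=\lambda Y+\varepsilon\xi$, $\hat h=\lambda h(Y)$ and $\hat g=(\lambda g(Y),0)$.
- Otherwise, take $X$ uniform on $K$, $\hat h=\frac12\operatorname{div}(W^2)(X)$ and $\hat g=(0,W(X))$.

Then $X\sim p'$. Given $X$, the conditional means of $\hat h$, of $\hat g\hat g^\top$ and of the first block of $\hat g$ are $h'$, $a'$ and $\bar g$. Apply Jensen's inequality to the drift and expand the square for the diffusion. This gives

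$$\mathcal E:=\int\big(|h'-h|^2+\|g'-(g,0)\|^2\big)p'\le\mathbb E\big[|\hat h-h(X)|^2+\|\hat g-(g(X),0)\|^2\big]=O(\varepsilon).$$

The last bound holds because the integrand is $O(\varepsilon^2)$ in the first case, and is bounded in the second case, which has probability $O(\varepsilon)$.

**Polynomial parameters.** Approximate $U,G,R$ by polynomials in $C^1(K)$. Since $W$ and $\nabla W$ are bounded, the resulting changes in $p',h',g'$ are uniformly small. So $\mathcal E$ and $\|p-p'\|_{L^1}$ can be made arbitrarily small with polynomial parameters. By (b), the new model is still exactly stationary.

**Error in the paths.** Couple the initial states maximally. Drive $z'$ by $B$ together with $D$ further independent Brownian motions. Doob's inequality, Gronwall's inequality and $z'_t\sim p'$ give

$$\mathbb E\sup_{t\le T}|z_t-z'_t|^2\le C\big((\operatorname{diam}K)^2\|p-p'\|_{L^1}+\mathcal E\big),$$

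where $C$ depends only on $T$, $L_h$ and $L_g$. $\blacksquare$

## E Proof of Proposition 5

Fix $c>\max\{1,10/(q-2)\}$. On $[-1,1]\times[0,1]$, consider

$$dv_t=-2v_t(1-v_t^2)\,dt+(1-v_t^2)\,dB_t,\qquad dx_t=\big((v_t)_+-cx_t\big)\,dt.$$

This SDE is Lipschitz, and it is viable by Theorem 1. The diffusion $v$ has scale density $(1-v^2)^{-2}$ and constant speed density. It is therefore recurrent in $(-1,1)$ and reversible for the uniform law. Take its two-sided stationary version and put

$$x_t=\int_0^\infty e^{-cu}(v_{t-u})_+\,du.$$

The pair $(v_t,x_t)$ is a stationary solution.

**The stationary law has a density.** On $\{0<v<1\}$, the coefficients are smooth, and the noise field and its bracket with the drift span $\mathbb R^2$. Under this bracket condition, distributional solutions of the stationary Fokker–Planck equation are smooth (Hörmander, 1967). So the law has a density on that set.

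For $t>0$, the variable $x_0$ equals $e^{-ct}x_{-t}$ plus a function of $v_{-t}$ and the later noise. On $\{v_{-t}>0\}$, it therefore has a conditional density given $v_{-t}$ and that noise. These also determine $v_0$, which has a density. Hence the law of $(v_0,x_0)$ restricted to this event is absolutely continuous. By recurrence, the union of these events over rational $t$ has probability one.

**Two bounds near $x=0$.** For small $\varepsilon$, let

$$f(v)=\tfrac12\,\mathbb P(x_0\le\varepsilon^5\mid v_0=v).$$

By reversibility, the past given $v_0=v$ has the law of the diffusion started at $v$.

First let $v<0$, and choose $T$ with $e^{-cT}=\varepsilon^5$. The process $-e^{2t}v_t$, stopped when $v_t$ hits zero, is a submartingale. So the diffusion stays negative up to time $T$ with probability at least $|v|e^{-2T}$. If the past stays negative for that long, then $x_0\le\varepsilon^5$. Thus

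$$f(v)\ge\tfrac12|v|\,\varepsilon^{10/c}\qquad\text{for almost every }v\in(-1,0). \tag{12}$$

Next let $v\ge\varepsilon$. If the past stays above $\varepsilon/2$ for time $\varepsilon^3$, then $x_0>\varepsilon^5$. The drift and diffusion of $v$ are bounded by one in absolute value. To fall to $\varepsilon/2$ within that time, the martingale part must fall by $\varepsilon/4$. The exponential martingale inequality gives

$$f(v)\le e^{-1/(32\varepsilon)}\qquad\text{for almost every }v\in(\varepsilon,1). \tag{13}$$

**Contradiction.** Suppose $r_1\in L^q(p)$, and put $F=(1-v^2)f$. The equation $\operatorname{div}(pg_1)=pr_1$ contains no $x$-derivative, so we may integrate it over $x\le\varepsilon^5$. This gives

$$F'(v)=\int_0^{\varepsilon^5}r_1p\,dx.$$

Hölder's inequality then gives $\int|F'|^qf^{1-q}\,dv\le\|r_1\|_{L^q(p)}^q$, where the integrand is read as zero when $f=0$.

On $[-\frac12,\frac12]$ we have $F\ge\frac34f$. So $(F^{1/q})'$ is bounded in $L^q$ there, uniformly in $\varepsilon$. Consequently,

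$$F(-\varepsilon)^{1/q}\le F(\varepsilon)^{1/q}+C\varepsilon^{1-1/q}.$$

Since $F$ is continuous, (12) and (13) apply at $-\varepsilon$ and $\varepsilon$. They give $\varepsilon^{1+10/c}\le C'\varepsilon^{q-1}$ for all small $\varepsilon$. This contradicts $10/c<q-2$. $\blacksquare$
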